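# A short proof of semi-global approximate stabilization of Fock states in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Somaraju, Mirrahimi and Rouchon on Lyapunov feedback stabilization of a photon-number state in an untruncated cavity. We keep their Markov chain, Lyapunov function and feedback, and their assumption that the measurement operators are non-degenerate. The main observation is that the Lyapunov function is discontinuous, but its change under a displacement is continuous. Two lower bounds on its expected decrease then identify the accumulation points of almost every trajectory. The proof also gives a stronger conclusion. Fix $\epsilon>0$, a bound on the initial mean of the Lyapunov function, and any positive bound on the control. If the parameter $\delta$ of the Lyapunov function is small enough, then with probability at least $1-\epsilon$ the trajectory converges in norm to the target, up to a phase.

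## 1. Introduction

This paper concerns a controlled Markov chain on the unit sphere of Fock space. Each step consists of a quantum non-demolition measurement followed by a displacement, whose amplitude is the control. The chain models a microwave cavity probed by atoms [4], and the aim is to prepare a prescribed photon-number state $|\bar n\rangle$.

For the model truncated to finitely many photons, stabilizing feedbacks were constructed in [5, 6, 7]. The proof of Amini, Rouchon and Mirrahimi [6] follows Kushner's method [8]. The expected one-step change of a Lyapunov function tends to zero along almost every trajectory. That change is a continuous function of the state, so it vanishes at every accumulation point. Silveira, Pereira da Silva and Rouchon [9] use the same method on Fock space for a different control, under which finitely supported initial states remain in a finite-dimensional subspace.

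Displacements preserve no such subspace. Somaraju, Mirrahimi and Rouchon [1] (see also [2, 3]) treated them with an unbounded Lyapunov function $V$. For non-degenerate measurements and a given bound on the initial mean of $V$, their Theorem 3.1 says that the feedback can be tuned so that every limit law gives mass at least $1-\epsilon$ to the target. Their function $V$ is only lower semicontinuous, and most of their proof goes into excluding the other Fock states. It uses analytic semigroups on a weighted space, a Taylor expansion that is uniform near each Fock state, and a study of repeated exits from and returns to neighborhoods of these states. (Our comparisons are with [1]. We have not seen the text of the journal version [3], whose abstract describes the same strategy.)

We remove all three steps. A continuity equation for the photon-number distribution shows that the *change* of $V$ under a displacement is continuous in the state. Thus the displacement has to be examined only at the Fock states themselves, and Kushner's method applies as in [6].

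The Lyapunov function, its decrease under measurement, its second-order behavior at Fock states, and the use of compact sublevel sets all come from [1]. The continuity equation is a standard device, and amounts here to the boundedness of a commutator. Our contribution is to use it to bound the expected decrease of $V$ from below by continuous functions.

### 1.1. Outline

Section 2 describes the model and states the standard results we use. Section 3 states the theorem and proves it through five short lemmas. Section 4 concludes.

## 2. Definitions and System Description

### 2.1. Notation

Let $\mathcal H$ be the complex Hilbert space with orthonormal basis $|0\rangle,|1\rangle,\dots$, and let $\bar B_1$ be its unit sphere. The coordinates of $\psi\in\mathcal H$ are $c_n=\langle n|\psi\rangle$. The annihilation, creation and number operators are given by
$$a|n\rangle=\sqrt n\,|n-1\rangle,\qquad a^\dagger|n\rangle=\sqrt{n+1}\,|n+1\rangle,\qquad N|n\rangle=n|n\rangle .$$
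Terms with index $-1$ are zero.

As usual, a state is a unit vector up to a phase. The Fock state with $m$ photons is therefore the circle $F_m=\{e^{it}|m\rangle:t\in\mathbb R\}$. These circles are at distance $\sqrt2$ from each other, so their union $F$ is closed.

### 2.2. Topology on $\mathcal M_1$

Let $\mathcal M_1$ be the set of Borel probability measures on $\bar B_1$. It carries the weak-$*$ topology, in which $\mu_k\to\mu$ means that $\mathbb E_{\mu_k}[f]\to\mathbb E_\mu[f]$ for every bounded continuous $f$. A sequence $(\mu_k)$ is *tight* if for each $\eta>0$ there is a compact set $K$ with $\mu_k(K)\ge1-\eta$ for all $k$.

**Theorem 2.1** (Prohorov; see [10, Section 5]). *Every tight sequence in $\mathcal M_1$ has a subsequence that converges in $\mathcal M_1$.*

The *limit set* $\Omega$ of a sequence is the set of its subsequential limits. A tight sequence *converges to its limit set*: $\Omega$ is non-empty, and every open set containing $\Omega$ contains all but finitely many terms. Otherwise the terms outside that open set would have a subsequential limit outside $\Omega$.

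### 2.3. Discrete-time Markov process

Fix real numbers $\theta$ and $\phi$, put $\phi_n=\theta+n\phi$, and define
$$M_g=\cos(\theta+N\phi),\qquad M_e=\sin(\theta+N\phi),\qquad D_\alpha=\exp\big(\alpha(a^\dagger-a)\big)\quad(\alpha\in\mathbb R).$$
Measuring $\psi\in\bar B_1$ gives the outcome $s\in\{g,e\}$ with probability $P_s=\|M_s\psi\|^2$, and leaves the state $\psi^s=M_s\psi/\|M_s\psi\|$. Terms with $P_s=0$ are omitted from all sums weighted by $P_s$. If $s$ is the outcome at time $k$ and $\alpha_k$ is the control, then
$$\psi_{k+1/2}=\psi_k^{\,s},\qquad \psi_{k+1}=D_{\alpha_k}\psi_{k+1/2}. \tag{1}$$
We write $\Gamma_k(\mu)$ for the law of $\psi_k$ when $\psi_0$ has law $\mu$.

### 2.4. Some useful formulas

The operators $D_t$ form a strongly continuous unitary group, and each $|n\rangle$ is in the domain of its generator. Hence [11, Section VIII.4] the map $t\mapsto D_t|n\rangle$ is continuously differentiable in norm, with
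$$\frac{d}{dt}D_t|n\rangle=D_t\big(\sqrt{n+1}\,|n+1\rangle-\sqrt n\,|n-1\rangle\big). \tag{2}$$
For *every* $\psi\in\mathcal H$, the coordinate $c_n(t)=\langle n|D_t\psi\rangle$ is the inner product of $D_{-t}|n\rangle$ with $\psi$. It is therefore continuously differentiable, and
$$\dot c_n=\sqrt n\,c_{n-1}-\sqrt{n+1}\,c_{n+1}. \tag{3}$$

Let $Z=\cos(2\theta+2N\phi)$, so that $M_g^2=(I+Z)/2$ and $M_e^2=(I-Z)/2$. The mean and variance of $Z$ in a state $\psi\in\bar B_1$ are the continuous functions
$$z(\psi)=\langle\psi|Z\psi\rangle\in[-1,1],\qquad v(\psi)=\|Z\psi-z(\psi)\psi\|^2=\|Z\psi\|^2-z(\psi)^2 .$$

Finally, Doob's inequality states that a non-negative supermartingale $(X_k)$ satisfies
$$\mathbb P\Big(\sup_k X_k>r\Big)\le \frac{\mathbb E[X_0]}{r}\qquad(r>0). \tag{4}$$

## 3. Main Results

Fix a target $\bar n\ge0$. The Lyapunov function of [1] is
$$V(\psi)=U(\psi)+\delta\big(\cos^4\phi_{\bar n}+\sin^4\phi_{\bar n}-\|M_g\psi\|^4-\|M_e\psi\|^4\big),\qquad U(\psi)=\sum_{n\ge0}\sigma_n|c_n|^2, \tag{5}$$
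where $\delta>0$ and
$$\sigma_n=\begin{cases}
\frac18+\sum_{j=1}^{\bar n}\big(\frac1j-\frac1{j^2}\big), & n=0<\bar n,\\[2pt]
\sum_{j=n+1}^{\bar n}\big(\frac1j-\frac1{j^2}\big), & 1\le n<\bar n,\\[2pt]
0, & n=\bar n,\\[2pt]
\sum_{j=\bar n+1}^{n}\big(\frac1j+\frac1{j^2}\big), & n>\bar n.
\end{cases}$$
These weights are written in [1] for $\bar n\ge2$, but the cases $\bar n=0,1$ need no separate treatment. We regard $U$ as a function from all of $\mathcal H$ to $[0,\infty]$, and set $\mathcal D(V)=\{\psi\in\bar B_1:U(\psi)<\infty\}$.

Given a control bound $\bar\alpha>0$, the feedback is
$$\alpha_k\in\operatorname*{argmin}_{|\alpha|\le\bar\alpha}V(D_\alpha\psi_{k+1/2}). \tag{6}$$
Ties may be broken by any Borel rule. Remark 3.1 shows that the feedback is well defined.

We work under the assumption of [1] (see also Remark 3.2).

**A1.** Neither $M_g$ nor $M_e$ has a repeated eigenvalue.

**Theorem 3.1.** *Assume A1, and let $\epsilon,C,\bar\alpha>0$. There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and every initial law $\mu$ with $\mathbb E_\mu[V]\le C$, the chain (1) with feedback (6) has the following properties.*

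1. *Almost surely $\operatorname{dist}(\psi_k,F)\to0$. With probability at least $1-\epsilon$, $\operatorname{dist}(\psi_k,F_{\bar n})\to0$.*
2. *The laws $\Gamma_k(\mu)$ converge (weak-$*$) to their limit set $\Omega$. Every $\mu_\infty\in\Omega$ satisfies*
$$\operatorname{supp}\mu_\infty\subset F,\qquad \mu_\infty(F_{\bar n})\ge1-\epsilon .$$

Theorem 3.1 of [1] is part 2 for some choice of $\bar\alpha$ and $\delta$.

### 3.1. Overview of Proof

The expected decrease of $V$ tends to zero along almost every trajectory, and the feedback does at least as well as any fixed control. Comparison with the control $0$ shows that every accumulation point is a Fock state. Comparison with the other fixed controls shows that no admissible displacement lowers $U$ by more than $\delta/2$ at that Fock state. This second passage to the limit is justified by Lemma 3.2.

With probability at least $1-\epsilon$, the trajectory stays in a compact set that contains only finitely many Fock states. At each of them other than the target, some admissible displacement does lower $U$. For small $\delta$, the target is therefore the only possible limit.

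### 3.2. Properties of the Lyapunov function

Since $\|M_g\psi\|^4+\|M_e\psi\|^4=(1+z(\psi)^2)/2$, adding a constant to $V$ gives
$$W:=V+\tfrac\delta2\sin^2(2\phi_{\bar n})=U+\tfrac\delta2(1-z^2),\qquad\text{so that}\qquad U\le W\le U+\tfrac\delta2 . \tag{7}$$
The feedback (6) also minimizes $W$.

Put $b_0=0$ and $b_n=n(\sigma_n-\sigma_{n-1})$ for $n\ge1$. Then
$$b_1=-\tfrac18\ \ (\text{if }\bar n\ge1),\qquad b_n=-1+\tfrac1n\ \ (2\le n\le\bar n),\qquad b_n=1+\tfrac1n\ \ (n>\bar n).$$
The proof uses only the following properties of the weights:
$$0\le\sigma_n\to\infty,\qquad |b_n|\le2,\qquad b_n>0\ \text{ for } n>\bar n,\qquad b_{m+1}<b_m\ \text{ for } m\ne\bar n. \tag{8}$$

For $\psi\in\mathcal H$ and $\alpha\in\mathbb R$, define
$$J(\psi)=2\sum_{n\ge1}\frac{b_n}{\sqrt n}\operatorname{Re}(\bar c_{n-1}c_n),\qquad G_\alpha(\psi)=-\int_0^\alpha J(D_t\psi)\,dt .$$
By $|b_n|\le 2$ and the Cauchy–Schwarz inequality, the absolute values of the terms of $J(\psi)$ sum to at most $4\|\psi\|^2$, and
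$$|J(\psi)-J(\psi')|\le4\,(\|\psi\|+\|\psi'\|)\,\|\psi-\psi'\|. \tag{9}$$
Replacing $\psi$ by $\lambda\psi$ multiplies each of $U$, $J$ and $G_\alpha$ by $|\lambda|^2$.

**Lemma 3.2.** *The function $(\alpha,\psi)\mapsto G_\alpha(\psi)$ is continuous on $\mathbb R\times\mathcal H$. If $U(\psi)<\infty$, then*
$$U(D_\alpha\psi)=U(\psi)-G_\alpha(\psi).$$

*Proof.* Continuity follows from (9) and the unitarity of $D_t$.

Let $c_n(t)=\langle n|D_t\psi\rangle$, and consider the tails
$$q_n(t)=\sum_{j\ge n}|c_j(t)|^2=\|\psi\|^2-\sum_{j<n}|c_j(t)|^2 .$$
By (3), the derivative of the finite sum telescopes. This gives the continuity equation
$$\dot q_n=2\sqrt n\,\operatorname{Re}(\bar c_{n-1}c_n).$$
Writing each weight as $\sigma_0$ plus a sum of increments, we also have
$$U(D_t\psi)=\sigma_0\|\psi\|^2+\sum_{n\ge1}\frac{b_n}{n}\,q_n(t).$$
This rearrangement is valid, with $+\infty$ allowed, because only finitely many $b_n$ are negative.

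Now take $t=\alpha$ and substitute $q_n(\alpha)=q_n(0)+\int_0^\alpha\dot q_n\,dt$. Since $\sum_n|b_n\dot q_n|/n\le4\|\psi\|^2$, we may exchange sum and integral. We obtain $U(D_\alpha\psi)=U(\psi)+\int_0^\alpha J(D_t\psi)\,dt$. ∎

**Remark 3.1.** The operators $M_s$ are diagonal and $M_g^2+M_e^2=I$, so
$$\sum_sP_s\,U(\psi^s)=\sum_sU(M_s\psi)=U(\psi). \tag{10}$$
Together with Lemma 3.2, this shows that both steps of (1) preserve $\mathcal D(V)$. The lemma also shows that $V(D_\alpha\psi)-U(\psi)$ is jointly continuous on $\mathbb R\times\mathcal D(V)$. Hence the minimum in (6) is attained, and limits of minimizers are minimizers. In particular the smallest minimizer is lower semicontinuous in $\psi$, so a Borel rule exists.

**Lemma 3.3.** *Let $\gamma_m=\max_{|\alpha|\le\bar\alpha}G_\alpha(|m\rangle)$, which does not depend on $\delta$. Then $\gamma_m>0$ for every $m\ne\bar n$.*

*Proof.* By (2),
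$$D_t|m\rangle=|m\rangle+t\sqrt{m+1}\,|m+1\rangle-t\sqrt m\,|m-1\rangle+o(t)$$
in norm. By (9), it follows that $J(D_t|m\rangle)=2(b_{m+1}-b_m)t+o(t)$. Thus
$$G_\alpha(|m\rangle)=(b_m-b_{m+1})\alpha^2+o(\alpha^2),$$
which is positive for small $\alpha\neq0$ by (8). ∎

**Lemma 3.4.** *For every $r>0$, the set $K_r=\{\psi\in\bar B_1:U(\psi)\le r\}$ is compact.*

*Proof.* The set is closed because $U$ is the supremum of its continuous partial sums. For $\psi\in K_r$ and $L>\bar n$, we have $\sum_{n\ge L}|c_n|^2\le r/\inf_{n\ge L}\sigma_n$, which tends to $0$ as $L\to\infty$. So $K_r$ is uniformly approximated by bounded finite-dimensional sets, and is totally bounded. ∎

### 3.3. Proof of Convergence

For $\psi\in\mathcal D(V)$, the expected decrease of $W$ in one step is
$$\Delta(\psi)=W(\psi)-\sum_sP_s\min_{|\alpha|\le\bar\alpha}W(D_\alpha\psi^s).$$

**Lemma 3.5.** *For all $\psi\in\mathcal D(V)$ and $|\alpha|\le\bar\alpha$,*
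$$\Delta(\psi)\ge\tfrac\delta2\,v(\psi)^2, \tag{11}$$
$$\Delta(\psi)\ge G_\alpha(M_g\psi)+G_\alpha(M_e\psi)-\tfrac\delta2 . \tag{12}$$

*Proof.* Write $z=z(\psi)$, $v=v(\psi)$ and $z_s=z(\psi^s)$. Since $M_s^2=(I\pm Z)/2$, with the upper sign for $s=g$,
$$P_s(z_s-z)=\big\langle\psi\,\big|\,M_s^2(Z-z)\psi\big\rangle=\pm\,v/2 .$$
(If $P_s=0$, all three expressions are zero.) Therefore $\sum_sP_sz_s=z$ and $\sum_sP_s|z_s-z|=v$. Bound each minimum in $\Delta$ by the value at the control $0$. Then (7), (10) and the Cauchy–Schwarz inequality give
$$\Delta(\psi)\ge\tfrac\delta2\Big(\sum_sP_sz_s^2-z^2\Big)=\tfrac\delta2\sum_sP_s(z_s-z)^2\ge\tfrac\delta2\,v^2 .$$

Next, bound each minimum by the value at the control $\alpha$. The inequalities in (7), followed by (10), give
$$\Delta(\psi)\ge U(\psi)-\sum_sP_s\,U(D_\alpha\psi^s)-\tfrac\delta2=\sum_s\big[U(M_s\psi)-U(D_\alpha M_s\psi)\big]-\tfrac\delta2 .$$
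By Lemma 3.2, this is (12). ∎

**Lemma 3.6.** *Assume A1 and $\mathbb E_\mu[W]<\infty$. For every $r>0$,*
$$\mathbb P(\psi_k\in K_r\text{ for all }k)\ge1-\mathbb E_\mu[W]/r. \tag{13}$$
*Almost surely, every accumulation point of $(\psi_k)$ belongs to some $F_m$ with $\gamma_m\le\delta/2$.*

*Proof.* We have
$$\mathbb E[W(\psi_{k+1})\mid\psi_0,\dots,\psi_k]=W(\psi_k)-\Delta(\psi_k),$$
and $\Delta\ge0$ by (11). So $W(\psi_k)$ is a non-negative supermartingale, and (13) follows from (4) and $U\le W$. Taking expectations and summing over $k$ gives $\mathbb E\sum_k\Delta(\psi_k)\le\mathbb E_\mu[W]$. Hence $\Delta(\psi_k)\to0$ almost surely.

Fix a trajectory with $\Delta(\psi_k)\to0$, and let $\xi$ be an accumulation point. The right sides of (11) and (12) are continuous on $\bar B_1$, so
$$v(\xi)=0,\qquad G_\alpha(M_g\xi)+G_\alpha(M_e\xi)\le\tfrac\delta2\quad\text{for all }|\alpha|\le\bar\alpha. \tag{14}$$

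The first relation says that $\xi$ is an eigenvector of $Z$. The eigenvalues of $Z$ are distinct by A1. Indeed, suppose that $\cos2\phi_n=\cos2\phi_l$ with $n>l$. Then one of two cases occurs, and each contradicts A1.

- If $\phi_n-\phi_l\in\pi\mathbb Z$, then $\cos\phi_{2(n-l)}=\cos\phi_0$.
- If $\phi_n+\phi_l\in\pi\mathbb Z$, then $\cos\phi_n=\cos\phi_l$ or $\sin\phi_n=\sin\phi_l$.

Thus $\xi\in F_m$ for some $m$. Then $M_g\xi=(\cos\phi_m)\xi$ and $M_e\xi=(\sin\phi_m)\xi$, so the second relation in (14) reads $G_\alpha(|m\rangle)\le\delta/2$ for all $|\alpha|\le\bar\alpha$. ∎

*Proof of Theorem 3.1.* Set
$$R=\frac{C+1}{\epsilon},\qquad \delta_0=\min\Big(\{1\}\cup\{\gamma_m: m\ne\bar n,\ \sigma_m\le R\}\Big).$$
The set in this minimum is finite because $\sigma_m\to\infty$, so $\delta_0>0$ by Lemma 3.3. Let $0<\delta\le\delta_0$ and $\mathbb E_\mu[V]\le C$. Then $\mathbb E_\mu[W]\le C+1$ by (7).

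*Part 1.* Letting $r\to\infty$ in (13) shows that almost every trajectory lies in one of the compact sets $K_r$. By Lemma 3.6, its accumulation points lie in $F$. Therefore $\operatorname{dist}(\psi_k,F)\to0$ almost surely.

With probability at least $1-\epsilon$, the trajectory lies in $K_R$ and the last assertion of Lemma 3.6 holds. Each accumulation point then belongs to some $F_m$ with $\sigma_m\le R$ and $\gamma_m\le\delta/2<\delta_0$. The definition of $\delta_0$ forces $m=\bar n$. By compactness, $\operatorname{dist}(\psi_k,F_{\bar n})\to0$.

*Part 2.* By (13) and Lemma 3.4, the sequence $\Gamma_k(\mu)$ is tight, so it converges to its limit set $\Omega$. Suppose that $\Gamma_{k_j}(\mu)\to\mu_\infty$. Part 1 and dominated convergence give
$$\mathbb E_{\mu_\infty}[\operatorname{dist}(\cdot,F)]=\lim_j\mathbb E[\operatorname{dist}(\psi_{k_j},F)]=0 .$$
Since $F$ is closed, $\mu_\infty(F)=1$ and $\operatorname{supp}\mu_\infty\subset F$.

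On $F$, the bounded continuous function $\psi\mapsto|\langle\bar n|\psi\rangle|^2$ is the indicator of $F_{\bar n}$. Part 1 and Fatou's lemma therefore give
$$\mu_\infty(F_{\bar n})=\lim_j\mathbb E\big[|\langle\bar n|\psi_{k_j}\rangle|^2\big]\ge1-\epsilon .\qquad∎$$

**Remark 3.2** (on A1; not needed for the proof). In [1], A1 is stated and used as non-degeneracy, but it is also described as equivalent to the irrationality of $\phi/\pi$. Irrationality alone is weaker. It does not suffice for any $\bar\alpha$ when $2\delta<\sigma_*:=\min_{n\ne\bar n}\sigma_n$, which is the range that [1] uses to make $V$ non-negative.

To see this, take $\phi/\pi$ irrational, $\theta=-(\bar n+1)\phi$, and $\xi_\eta=\cos\eta\,|\bar n\rangle+\sin\eta\,|\bar n+2\rangle$. Up to sign, a measurement sends $\xi_\eta$ to $\xi_\eta$ or $\xi_{-\eta}$. Put $f_\eta(\alpha)=V(D_\alpha\xi_\eta)$.

Since $|z(\psi)-\cos2\phi_{\bar n}|\le2(1-|c_{\bar n}|^2)$, we have $V(\psi)\ge(\sigma_*-2\delta)(1-|c_{\bar n}|^2)$. For $\psi=D_\alpha|\bar n\rangle$, the last factor equals $(2\bar n+1)\alpha^2+o(\alpha^2)$. It is also positive for all $\alpha\ne0$, because $D_\alpha$ is a translation in the position representation and so has no eigenvector. Thus $0$ is the unique minimizer of $f_0$, and $f_0''(0)>0$.

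By Lemma 3.2 and (2), $f_\eta$ is a polynomial in $\cos\eta$ and $\sin\eta$ with coefficients that are smooth in $\alpha$. Hence $f_\eta\to f_0$ in $C^2[-\bar\alpha,\bar\alpha]$ as $\eta\to0$. Moreover, $f_\eta$ is even, because $(-1)^N$ preserves $V$, fixes $\xi_\eta$ up to sign, and conjugates $D_\alpha$ to $D_{-\alpha}$. For small $\eta\ne0$, the unique minimizer of $f_{\pm\eta}$ on $[-\bar\alpha,\bar\alpha]$ is therefore $0$. The chain started at $\xi_\eta$ then stays at a fixed positive distance from $F$.

## 4. Conclusion

The stabilization theorem of [1] follows from the two bounds (11) and (12), whose right sides are continuous although the Lyapunov function is not. Under A1 and the condition $\mathbb E_\mu[V]\le C$, these bounds give convergence of trajectories to the target, up to a phase, with probability at least $1-\epsilon$. The control bound $\bar\alpha>0$ is arbitrary. Only $\delta$ has to be small, with a threshold that depends on $\bar n$, $\bar\alpha$, $C$ and $\epsilon$.

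## References

[1] R. Somaraju, M. Mirrahimi, P. Rouchon, *Semi-global approximate stabilization of an infinite dimensional quantum stochastic system*, arXiv:1103.1732 (2011).

[2] R. Somaraju, M. Mirrahimi, P. Rouchon, *Approximate stabilization of an infinite dimensional quantum stochastic system*, 50th IEEE Conference on Decision and Control (2011); arXiv:1103.1724.

[3] R. Somaraju, M. Mirrahimi, P. Rouchon, *Approximate stabilization of an infinite dimensional quantum stochastic system*, Reviews in Mathematical Physics 25 (2013), 1350001.

[4] S. Haroche, J.-M. Raimond, *Exploring the Quantum: Atoms, Cavities and Photons*, Oxford University Press, 2006.

[5] M. Mirrahimi, I. Dotsenko, P. Rouchon, *Feedback generation of quantum Fock states by discrete QND measures*, 48th IEEE Conference on Decision and Control (2009), 1451–1456; arXiv:0903.0996.

[6] H. Amini, P. Rouchon, M. Mirrahimi, *Design of strict control-Lyapunov functions for quantum systems with QND measurements*, arXiv:1103.1365 (2011).

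[7] H. Amini, R. Somaraju, I. Dotsenko, C. Sayrin, M. Mirrahimi, P. Rouchon, *Feedback stabilization of discrete-time quantum systems subject to non-demolition measurements with imperfections and delays*, arXiv:1201.1387 (2012).

[8] H. J. Kushner, *Introduction to Stochastic Control*, Holt, Rinehart and Winston, 1971.

[9] H. B. Silveira, P. S. Pereira da Silva, P. Rouchon, *Stabilization of photon-number states via single-photon corrections: a first convergence analysis under an ideal set-up*, arXiv:1503.06933 (2015).

[10] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[11] M. Reed, B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, Academic Press, 1980.
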